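# Exact error orders for piecewise-linear DC fitting in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the error of continuous piecewise-linear DC (Difference of Convex functions) fitting decays with the number $N$ of affine pieces, when the target is a generic smooth function of two variables on a compact convex domain. For an open dense set of targets, the best error has exact order $N^{-1}$, $N^{-4/3}$ or $N^{-10/7}$ in every $L^q$ norm. Each order occurs on a nonempty open set. The signs of the Hessian determinant and of one explicit quartic form decide between them. For analytic saddle functions whose quartic form satisfies a nondegeneracy condition, the only other orders are $N^{-3/2}$ and $N^{-2}$. With high probability, the squares of these orders give the globally optimal mean-square error on $m\ge CN\ln N$ noiseless, uniformly sampled data points. The proofs use the Legendre transform to reduce fitting to a question of contact with translation surfaces.

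*Keywords:* DC fitting, Piecewise-linear fitting, Max-affine functions, Approximation order, Translation surfaces

## 1. Introduction

Fitting a model to data raises two questions: how to compute its parameters, and how small the error can be for a model of a given size. This paper treats the second question for piecewise-linear DC models in the plane. Such a model has the form

$$
\phi=g-h,\qquad g(z)=\max_{1\le i\le K}\ell_i(z),\quad h(z)=\max_{1\le j\le M}\ell'_j(z),\qquad z=(x,y)\in\mathbb R^2, \tag{1}
$$

where the pieces $\ell_i,\ell'_j$ are affine. Let $\mathcal D_N$ be the set of models with $K+M\le N$. When the data are values of a function $f$, the least-squares fitting problem is

$$
\min\Big\{\frac1m\sum_{i=1}^m[\phi(z_i)-f(z_i)]^2:\ \phi\in\mathcal D_N\Big\}. \tag{2}
$$

Ho, Le Thi and Pham Dinh [1] designed two versions of DCA (DC Algorithm) for this problem with prescribed $(K,M)$, in any dimension. They tabulated the errors reached on a smooth target as $K$ and $M$ grow. Their convergence theorems concern critical points, and so leave open what errors a global solution would have. We find the order of these errors for individual targets of two variables.

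Throughout, $\Omega\subset\mathbb R^2$ is compact and convex with nonempty interior, and $f$ is $C^\infty$ on a neighborhood of $\Omega$. We say that $f$ has *order* $\gamma$ if there are $c,C>0$ such that, for all $N\ge2$:

- **(A)** some $\phi\in\mathcal D_N$ satisfies $|f-\phi|\le CN^{-\gamma}$ on $\Omega$;
- **(B)** every $\phi\in\mathcal D_N$ satisfies $|f-\phi|>cN^{-\gamma}$ on a subset of $\Omega$ of area at least $c$.

In that case the best $L^q(\Omega)$ error is comparable to $N^{-\gamma}$ for every $0<q\le\infty$. No bound on the coefficients of $\phi$ is assumed in (B).

Write $H=D^2f$. Where $\det H\ne0$, define for a constant vector $\xi$

$$
Q_j(z,\xi)=\partial_\xi^{\,j-2}\left(\frac{\partial_\xi^2f}{\det H}\right)(z),\qquad j\ge4. \tag{3}
$$

This is a homogeneous polynomial of degree $j$ in $\xi$. By its *zeros* we mean the real directions on which it vanishes.

*Contributions:* Our main result (Theorem 3) is that the following three cases are nonempty and open, and that together they are dense in $C^\infty(\Omega)$.

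1. If $\det H>0$ somewhere, then $f$ has order $1$.
2. If $\det H<0$ on $\Omega$ and $Q_4(z,\cdot)$ has no zero for some $z$, then $f$ has order $4/3$.
3. If $\det H<0$ on $\Omega$, $Q_4(z,\cdot)$ takes both signs for every $z$, and $Q_4(z,\cdot)$, $Q_5(z,\cdot)$ have no common zero for some $z$, then $f$ has order $10/7$.

Thus fourth derivatives decide the exponent, although the models are only piecewise linear. For analytic saddles whose form $Q_4$ has zeros of constant multiplicity, none of them an asymptotic direction, we show that the order is $10/7$, $3/2$ or $2$, and we identify which (Theorem 4). We then deduce the size of the optimal value of (2) for random data points.

Section 2 proves the upper and lower bounds. Section 3 reviews earlier work and derives the classification. Section 4 gives examples of all five orders, and Section 5 states what remains open.

## 2. Error bounds based on conjugate directions and duality

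The letters $c,C$ denote positive constants that may depend on $f$ and $\Omega$, but not on $N$ or on the accuracy $\varepsilon$. We write $H(\xi,\eta)=\xi^\top H\eta$, and $\xi^\perp$ for the rotation of $\xi$ by a right angle.

### 2.1. Conjugate directions and the Legendre transform

Let $\det H(z_0)<0$. Nonzero vectors $\xi,\eta$ are *conjugate* at $z_0$ if $H(\xi,\eta)=0$. A direction conjugate to itself is *asymptotic*. The conjugate of $\xi$ is spanned by $\eta=(H\xi)^\perp$, which satisfies $H(\eta,\eta)=\det H\cdot H(\xi,\xi)$. Hence conjugation fixes the two asymptotic directions and exchanges the two open arcs of directions on which $H(\xi,\xi)>0$ and $H(\xi,\xi)<0$. We shall also use the identity

$$
H^{-1}(\xi^\perp,\xi^\perp)=H(\xi,\xi)/\det H. \tag{4}
$$

For $k\ge4$, call $z_0$ *$k$-obstructed* if $\det H(z_0)<0$ and no conjugate pair $\xi,\eta$, parallel or not, satisfies

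$$
Q_j(z_0,\xi)=Q_j(z_0,\eta)=0\qquad(4\le j\le k). \tag{5}
$$

This property and the class $\mathcal D_N$ are unchanged by affine changes of variables and by adding affine functions.

Normalize so that $z_0=0$, $f(0)=0$ and $\nabla f(0)=0$. The local Legendre transform $F$ is defined by $F(\nabla f(z))=z\cdot\nabla f(z)-f(z)$. At $p=\nabla f(z)$ it satisfies $\nabla F(p)=z$ and $D^2F(p)=H(z)^{-1}$. For smooth plane curves $a,b$ with $a(0)=b(0)=0$ and nonzero initial velocities, put

$$
W(s,t)=F(a(s)+b(t)),\qquad R(s,t)=W(s,t)-W(s,0)-W(0,t).
$$

If the curves are transversal and $R\equiv0$, the graph of $F$ is a *translation surface*, that is, the sum of two space curves. The forms $Q_j$ measure the failure of this property.

**Lemma 1.**

*i) Suppose that $\partial_s^i\partial_t^jW(0,0)=0$ whenever $i,j\ge1$ and $i+j\le k$. Then $\xi=H(0)^{-1}a'(0)$ and $\eta=H(0)^{-1}b'(0)$ are conjugate and satisfy (5).*

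*ii) Let $\xi,\eta$ be conjugate unit vectors, and take $a(s)=\nabla f(s\xi)$ and $b(t)=\nabla f(t\eta)$. Then every monomial in the Taylor series of $R$ is divisible by $s^2t^2$, and for $j\ge4$*

$$
\partial_s^{j-2}\partial_t^2R(0,0)=|H\eta|^2Q_j(0,\xi),\qquad
\partial_s^2\partial_t^{j-2}R(0,0)=|H\xi|^2Q_j(0,\eta).
$$

*In particular, conjugation preserves the sign and the vanishing of $Q_4$.*

*Proof.* Put $n=b'(0)$ and $z(s)=\nabla F(a(s))$. Then

$$
W_t(s,0)=n\cdot z(s),\qquad W_{tt}(s,0)=H(z(s))^{-1}(n,n)+b''(0)\cdot z(s). \tag{6}
$$

i) We have $z'(0)=\xi$ and $H(\xi,\eta)=n\cdot\xi=W_{st}(0,0)=0$. The first identity in (6) gives $n\cdot z(s)=O(s^k)$. Hence $z(s)=\tau(s)\xi+O(s^k)$ with $\tau(0)=0$ and $\tau'(0)=1$. By hypothesis, $W_{tt}(s,0)$ is constant up to $O(s^{k-1})$. The second identity then shows that $\tau\mapsto H(\tau\xi)^{-1}(n,n)$ is affine up to $O(\tau^{k-1})$. By (4), $Q_j(0,\xi)=0$ for $4\le j\le k$. The argument for $\eta$ is symmetric.

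ii) Here $z(s)=s\xi$ and $n=H\eta\perp\xi$, so $W_t(s,0)=0$. Likewise $W_s(0,t)=0$. Thus $R$ and its gradient vanish on both axes, which gives the divisibility. The first formula follows from (4) and the second identity in (6). The other is symmetric. □

### 2.2. A tangent-plane scheme

Local models can be joined without creating extra pieces.

**Lemma 2.** *Let $P$ range over the squares of a grid of side $\sigma$ that meet $\Omega$, and let $c_P$ be their centers. Suppose that $g_P,h_P$ are max-affine and that $|f-g_P+h_P|\le\varepsilon$ on $\Omega\cap\{|z-c_P|\le\sigma\}$. Put $\lambda_P(z)=c_P\cdot z-|c_P|^2/2$. For $L$ large enough, the functions*

$$
g=\max_P(g_P+L\lambda_P),\qquad h=\max_P(h_P+L\lambda_P) \tag{7}
$$

*satisfy $|f-g+h|\le\varepsilon$ on $\Omega$.*

*Proof.* Every $z\in\Omega$ is within $\sigma/\sqrt2$ of a center. If $|z-c_P|>\sigma$, it follows that $\lambda_P(z)\le\max_{P'}\lambda_{P'}(z)-\sigma^2/4$. For large $L$, neither maximum in (7) is attained at such a $P$. If $P$ attains the first maximum, then $g-h\le g_P-h_P\le f+\varepsilon$ at $z$. If $P$ attains the second, then $g-h\ge g_P-h_P\ge f-\varepsilon$ at $z$. □

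Let $T_w$ be the affine Taylor polynomial of $f$ at $w$. When $\det H<0$ on $\Omega$, we use the following scheme. The constant $c_0>0$ is fixed, and $C_0$ is provided by Lemma 3.

---

**Tangent-plane scheme**

**Initialization:** Take $\varepsilon>0$ and $r\ge\sqrt\varepsilon$, a grid of side $r/2$, and a $\sqrt\varepsilon$-net $S$ of $[-C_0r,C_0r]$ with $O(r/\sqrt\varepsilon)$ points.

**for** each square $P$ that meets $\Omega$

1. Choose $z_P\in P\cap\Omega$ and conjugate unit vectors $\xi,\eta$ at $z_P$ with $H(\xi,\xi)\ge c_0$.
2. Set $g_P=\max_{s\in S}T_{z_P+s\xi}$ and $h_P=T_{z_P}-\min_{t\in S}T_{z_P+t\eta}$.

**Output:** the model (7).

---

The output has $O(r^{-1}\varepsilon^{-1/2})$ pieces.

**Lemma 3.** *There are $r_1,C_0,C>0$, depending only on $f$, $\Omega$ and $c_0$, such that for $\sqrt\varepsilon\le r\le r_1$*

$$
|f-g_P+h_P|\le C\varepsilon+\max_{|s|,|t|\le C_0r}|R(s,t)|\qquad\text{on }\{|z-z_P|\le r\}.
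$$

*Here $R$ is the remainder of Lemma 1 ii) at $z_P$.*

*Proof.* Normalize at $z_P$ as in Section 2.1. All estimates below are uniform in $z_P$ by compactness. For $|z|\le r$, define

$$
\Psi(s,t)=(a(s)+b(t))\cdot z-W(s,t)=T_{s\xi}(z)+T_{t\eta}(z)-R(s,t).
$$

Then $(g_P-h_P)(z)=\max_{s\in S}\min_{t\in S}(\Psi+R)$.

We have $H(\xi,\xi)\ge c_0$, $H(\eta,\eta)\le-c$ and $H(\xi,\eta)=0$. Therefore $(s,t)\mapsto a(s)+b(t)$ is a local diffeomorphism with uniform bounds. For a suitable $C_0$, it takes the value $\nabla f(z)$ at some $(s_*,t_*)\in[-C_0r,C_0r]^2$. This is a critical point of $\Psi$, with value $f(z)$.

At $z=0$ and $s=t=0$, we have $\Psi_{ss}=-H(\xi,\xi)$ and $\Psi_{tt}=-H(\eta,\eta)$. For small $r_1$, it follows that $\Psi_{ss}\le-c$ and $\Psi_{tt}\ge c$ on the whole square. Choose $s',t'\in S$ within $\sqrt\varepsilon$ of $s_*,t_*$. For every $t\in S$,

$$
\Psi(s',t)\ge f(z)-C\varepsilon-C\sqrt\varepsilon\,|t-t_*|+\tfrac c2|t-t_*|^2\ge f(z)-C'\varepsilon .
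$$

Similarly, $\Psi(s,t')\le f(z)+C'\varepsilon$ for every $s\in S$. Hence $\max_S\min_S\Psi$ is within $C'\varepsilon$ of $f(z)$. □

**Theorem 1.** *Upper bounds*

*i) Property (A) always holds with $\gamma=1$.*

*ii) Let $\det H<0$ on $\Omega$, let $k\in\{4,5,6\}$, and let $c_0>0$. Suppose that every $z\in\Omega$ has conjugate unit vectors $\xi,\eta$ with $H(\xi,\xi)\ge c_0$ and $Q_j(z,\xi)=Q_j(z,\eta)=0$ for $4\le j<k$. Then (A) holds with $\gamma=2k/(k+2)$.*

*Proof.* For i), apply Lemma 2 with $\sigma=\sqrt\varepsilon$, $g_P=T_{z_P}$ and $h_P=0$. For ii), run the scheme with the given directions and $r=\varepsilon^{1/k}$. The only monomials of degree below $6$ that are divisible by $s^2t^2$ are $s^2t^2$, $s^3t^2$ and $s^2t^3$. Lemma 1 ii) therefore gives $R=O(r^k)=O(\varepsilon)$. By Lemmas 2 and 3, the output has error $O(\varepsilon)$ and $O(\varepsilon^{-1/2-1/k})$ pieces. □

### 2.3. Lower bounds for all models

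Fix a model $g-h\in\mathcal D_N$ and $\varepsilon>0$. Put $e=f-g+h$, and call a point *accurate* if $|e|\le\varepsilon$ there. After repeated pieces are removed, the *$g$-cells* of an open disc are the nonempty sets on which one piece of $g$ exceeds all the others. They are open, convex and disjoint, and they cover the disc up to a null set. The $h$-cells are defined in the same way.

We use two elementary facts.

**(F1)** Suppose that $g$ is affine on a segment along which $f''\ge c$. Then the accurate points of the segment have length at most $C\sqrt\varepsilon$. Indeed, take three accurate points with consecutive gaps $d_1,d_2$. Since $h$ is convex, the second divided difference of $f$ is at most that of $e$, so $c/2\le2\varepsilon/(d_1d_2)$. The same conclusion holds if $h$ is affine and $f''\le-c$.

**(F2)** A convex set of diameter $d$ has area at least $dw/2$, where $w$ is its width perpendicular to a diameter.

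**Theorem 2.** *Lower bounds*

*i) If $f$ is not affine on $\Omega$, then (B) holds with $\gamma=2$.*

*ii) If $\det H>0$ at a point of $\Omega$, then (B) holds with $\gamma=1$.*

*iii) If an interior point of $\Omega$ is $k$-obstructed, then (B) holds with $\gamma=2k/(k+2)$.*

*Proof.* i) On some disc in $\Omega$ we have $|\partial_\xi^2f|\ge c$ for a fixed $\xi$. Apply (F1) to the chords parallel to $\xi$. The accurate part of the disc has area at most $CN\sqrt\varepsilon$. Now take $\varepsilon$ to be a small multiple of $N^{-2}$.

ii) After a change of sign, $H\succeq cI$ on a disc $D\subset\Omega$. Consider a $g$-cell of diameter $d$ at least half of whose area is accurate. By (F2), some chord parallel to a diameter has accurate length at least $d/4$. By (F1), $d\le C\sqrt\varepsilon$. Such cells have total area at most $CN\varepsilon$, which is below $|D|/2$ when $\varepsilon$ is a small multiple of $1/N$. At least a quarter of $D$ is then inaccurate.

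iii) The idea is that a model with few pieces has long cells, that long cells of $g$ and $h$ cross in a grid, and that the slopes along this grid contradict Lemma 1 i).

*Preparation.* Normalize the obstructed point to be $0$, with $f(0)=0$, $\nabla f(0)=0$ and $H(0)=\operatorname{diag}(1,-1)$. Cut off the cubic Taylor remainder of $f$ outside a small neighborhood of $0$. We may then assume that $f$ is defined on $\mathbb R^2$, is quadratic at infinity, and satisfies $\|H-H(0)\|\le1/2$. Now $\nabla f$ is a diffeomorphism of $\mathbb R^2$ that multiplies distances by factors in $[1/2,3/2]$. Its Legendre transform $F$ has bounded derivatives of each order $\ge2$.

No unit vector $\xi$ has $\partial_\xi^if(0)=0$ for all $2\le i\le k$. Otherwise $\xi$ would be asymptotic, and (3) would give (5) with $\eta=\xi$. By compactness, for $z$ near $0$,

$$
\max_{2\le i\le k}|\partial_\xi^if(z)|\ge c\qquad(|\xi|=1). \tag{8}
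$$

Let $D\subset\Omega$ be a small open disc centered at $0$ on which $f$ was not modified and (8) holds. Put

$$
\theta=\frac1{32k^2},\qquad \varepsilon=c_1N^{-2k/(k+2)},\qquad r=\Lambda\varepsilon^{1/k}.
$$

We choose a small $\delta>0$ depending only on $k$, then $D$ small and $\Lambda$ large, and finally $c_1$ small. The constants $c,C$ below do not depend on these choices. Taking $c_1$ small makes $\varepsilon$, $r$ and $Nr\sqrt\varepsilon$ as small as we wish, uniformly in $N$.

Suppose, for a contradiction, that the inaccurate part of $D$ has area at most $\delta|D|$.

*Step 1: most points lie on two long segments.* Give each cell the direction of one of its diameters. The *$g$-segment* of a point is the closed segment of half-length $100r$ centered at it, in the direction of its $g$-cell. Define its *$h$-segment* likewise. Let $A_0$ be the set of accurate points whose two segments stay inside the respective cells.

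By (F1), applied in a coordinate direction, a cell of diameter $d$ has accurate area at most $Cd\sqrt\varepsilon$. The $g$-cells with $d<100r/\delta$ therefore have total accurate area at most $\delta|D|$. In any other $g$-cell, (F2) shows that the segments leave the cell for a fraction at most $400r/d\le4\delta$ of the points. The same holds for $h$. Hence $|D\setminus A_0|\le11\delta|D|$.

For $i=0,1,2$, let $A_{i+1}$ consist of the points $z\in A_i$ with the following property: on each of the two segments of $z$, and for every $0<t\le100r$, the points within distance $t$ of $z$ that are not in $A_i$ have length at most $\theta t$. The Hardy–Littlewood weak-type inequality on each chord of each cell, followed by Fubini's theorem, gives

$$
|D\setminus A_{i+1}|\le(C/\theta)\,|D\setminus A_i|
$$

with an absolute constant $C$. We fix $\delta$ so that $A_3\neq\emptyset$.

*Step 2: on $A_1$ the active pieces nearly form a tangent plane.* Let $z\in A_1$. Write the pieces of $g$ and $h$ active at $z$ as $w\mapsto a\cdot w-\alpha$ and $w\mapsto\beta-b\cdot w$. We claim that

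$$
|a+b-\nabla f(z)|\le2\rho,\qquad |F(a+b)-\alpha-\beta|\le6\varepsilon, \tag{9}
$$

where $\rho=C_1\varepsilon^{1/k}$ for a constant $C_1$ depending only on $f$ and $k$. We take $\Lambda\ge C_1$, so that $\rho\le r$.

Put $u(w)=f(w)-(a+b)\cdot w+\alpha+\beta$. Let $\eta$ and $\xi$ be the unit directions of the $g$-segment and the $h$-segment of $z$. On the $g$-segment,

$$
u(z+t\eta)=e(z+t\eta)-\psi(t),
$$

where $\psi$ is $h$ minus its active piece. Thus $\psi$ is convex and nonnegative, with $\psi(0)=0$. Let $\pi$ be the Taylor polynomial of degree $k$ of $t\mapsto u(z+t\eta)$. For small $\varepsilon$, its error on $[-\rho,\rho]$ is at most $\varepsilon$. So $|\pi+\psi|\le2\varepsilon$ at the accurate points of this interval.

Fix $0<t\le\rho$ and put $V=\max_{[0,t]}|\pi|$. Markov's inequality gives $|\pi'|\le2k^2V/t$ on $[0,t]$. Since $z\in A_1$, every subinterval of length $2\theta t$ contains an accurate point. Choose an accurate $t_2\in[(1-2\theta)t,t]$, and an accurate $t_1\in[0,(1-2\theta)t]$ within $4\theta t$ of a maximizer of $|\pi|$. As $\psi$ is nondecreasing on $[0,t]$,

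$$
\psi(t_2)\ge\psi(t_1)\ge\tfrac34V-2\varepsilon,\qquad
\pi(t)\le\pi(t_2)+\tfrac14V\le4\varepsilon-\tfrac12V .
$$

By (8), $V\ge ct^k$. The same reasoning applies to negative $t$, and with opposite signs to the $h$-segment. We obtain

$$
u(z+t\eta)\le5\varepsilon-c|t|^k,\qquad u(z+t\xi)\ge-5\varepsilon+c|t|^k\qquad(|t|\le\rho). \tag{10}
$$

Fix $C_1$ by $c\rho^k=11\varepsilon$. Then (10) shows that $\xi$ and $\eta$ are not parallel.

Starting from $z$, cut the $g$-segment on both sides where $u$ first equals $-6\varepsilon$. Cut the $h$-segment where $u$ first equals $6\varepsilon$. This leaves a cross $\Gamma_g\cup\Gamma_h$ within distance $\rho$ of $z$, with

$$
-6\varepsilon\le u\le5\varepsilon\ \text{ on }\Gamma_g,\qquad -5\varepsilon\le u\le6\varepsilon\ \text{ on }\Gamma_h .
$$

*No map of the form $(\chi,u)$ is a diffeomorphism of a neighborhood of this cross onto an open subset of the plane.* Suppose that one is. Close the image of $\Gamma_g$ by a horizontal segment at height $-6\varepsilon$, and the image of $\Gamma_h$ by one at height $6\varepsilon$. The two closed curves meet exactly once, transversally. This is impossible, because closed plane curves have even intersection number.

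If $|\nabla u(z)|>2\rho$, then $u$ has a positive derivative in the direction $\nabla u(z)$ on a disc containing the cross. Taking $\chi(w)=\nabla u(z)^\perp\cdot w$ gives a forbidden map. This proves the first part of (9).

The function $u$ has a unique critical point $(x_*,y_*)$, with value $u_*=\alpha+\beta-F(a+b)$. It is strongly convex in $x$ and strongly concave in $y$. Suppose that $u_*>6\varepsilon$, and let $\bar y(x)$ maximize $u(x,\cdot)$. Then $u(x,\bar y(x))\ge u(x,y_*)\ge u_*$. The cross is connected and avoids the graph of $\bar y$, so it lies on one side of that graph. On that side $u_y$ has a constant nonzero sign, and $(x,u)$ is a forbidden map. The case $u_*<-6\varepsilon$ is symmetric. This proves (9).

*Step 3: a $k\times k$ grid of points of $A_1$.* Take $z\in A_3$, with directions $\xi,\eta$ as above, and use the coordinates $(X,Y)\mapsto z+X\xi+Y\eta$. Put

$$
I_i=\Big[\frac{(2i-2)r}{2k},\frac{(2i-1)r}{2k}\Big],\qquad 1\le i\le k.
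$$

Since $\theta<1/(2k)$, we can choose $z_i=(X_i,0)\in A_2$ with $X_i\in I_i$ and $X_1=0$.

For $i>1$, the $g$-segment of $z_i$ does not meet that of $z$: they either lie in different cells or are parallel and not collinear. A vector of Euclidean length $100r$ has $|X|+|Y|\ge100r$. So the $g$-segment of $z_i$ contains $z_i\pm v$ for some $v$ with $|v_X|+|v_Y|=100r$, and disjointness forces $|v_X|\le r$. Thus each of these $k$ segments contains a graph over $|Y|\le99r$ with slope at most $1/99$ in absolute value. Likewise, if $0\le Y\le r$ and $(0,Y)\in A_0$, then the $h$-segment of $(0,Y)$ contains such a graph over $|X|\le99r$.

These two graphs cross at a point $w_i(Y)$. Both of its coordinates are at most $2r$ in absolute value, and $|w_i(Y)-z_i|\le3r$. The $h$-segments belonging to $Y\ne Y'$ are disjoint. Their vertical gap is therefore an affine function without zeros on $|X|\le99r$, and is at least $\frac{97}{99}|Y-Y'|$ on $|X|\le2r$. With the slope bounds, this gives

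$$
|w_i(Y)-w_i(Y')|\ge\tfrac12|Y-Y'| .
$$

Since $z_i\in A_2$, the values of $Y$ with $w_i(Y)\notin A_1$ have measure at most $6\theta r$. Those with $(0,Y)\notin A_0$ have measure at most $\theta r$. In total we exclude a measure of at most $7k\theta r<r/(2k)$. Hence there are $Y_j\in I_j$ such that $w_i(Y_j)\in A_1$ for all $i,j$.

Let $(a_i,\alpha_i)$ describe the piece of $g$ active at $z_i$, and let $(b_j,\beta_j)$ describe the piece of $h$ active at $(0,Y_j)$. Both are active at $w_i(Y_j)$. So (9) gives

$$
|F(a_i+b_j)-\alpha_i-\beta_j|\le6\varepsilon\qquad(1\le i,j\le k). \tag{11}
$$

The points $z_i$ share one $h$-cell, and the points $(0,Y_j)$ share one $g$-cell. For large $\Lambda$, the first part of (9) then shows that the mutual distances of the $a_i$, and those of the $b_j$, lie in $[cr,Cr]$.

*Step 4: the grid contradicts the obstruction.* Put $p=a_1+b_1$, $\bar a_i=a_i-a_1$, $\bar b_j=b_j-b_1$, and

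$$
\Delta(a,b)=F(p+a+b)-F(p+a)-F(p+b)+F(p).
$$

By (11), $\Delta(\bar a_i,\bar b_j)=O(\varepsilon)$.

The function $a\mapsto\Delta(a,\bar b_2)/|\bar b_2|$ vanishes at $0$. Its gradient has norm at least $2/3$, and its derivatives are uniformly bounded. Near $0$, its zero set is therefore a unit-speed curve $a(s)$ with $a(0)=0$ and uniformly bounded derivatives. Each $\bar a_i$ is within $O(\varepsilon/r)$ of some $a(s_i)$. In the same way, each $\bar b_j$ is within $O(\varepsilon/r)$ of a point $b(t_j)$ on such a curve $b$.

Since $|\nabla_a\Delta|\le2|b|$ and $|\nabla_b\Delta|\le2|a|$, we still have $\Delta(a(s_i),b(t_j))=O(\varepsilon)$. Since $\varepsilon/r^2$ is small, the $s_i$ are $O(r)$ and mutually at least $cr$ apart, and so are the $t_j$.

Let $W(s,t)=F(p+a(s)+b(t))$. For $i,j\ge1$ with $i+j\le k$, consider the divided difference of order $(i,j)$ of $W$ on these nodes. It equals that of $\Delta(a(s),b(t))$, so it is $O(\varepsilon r^{-k})=O(\Lambda^{-k})$. It also equals $\partial_s^i\partial_t^jW(0,0)/(i!\,j!)+O(r)$. Consequently

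$$
J:=\sum_{i,j\ge1,\ i+j\le k}|\partial_s^i\partial_t^jW(0,0)|\le C(\Lambda^{-k}+r). \tag{12}
$$

On the other hand, $J$ is a continuous function of $p$ and of the $k$-jets of $a$ and $b$. These jets range over a fixed compact set on which the velocities are unit vectors. At $p=0$, Lemma 1 i) and the obstruction give $J>0$. So there is $\kappa>0$, depending only on $f$ and $k$, such that $J\ge\kappa$ whenever $|p|\le\kappa$.

By (9), $|p|\le\kappa$ once $D$ and $c_1$ are small. This contradicts (12) for large $\Lambda$ and small $c_1$. The inaccurate set therefore has area greater than $\delta|D|$. □

## 3. Exact orders for the continuous piecewise-linear fitting problem

Every continuous piecewise-linear function has a representation (1) [2]. Most work on this representation is algorithmic. It includes the DCA schemes of [1], the majorization method of Cui, Pang and Sen [3], and the mixed-integer formulations of Kazda and Li [4] and of Ploussard, Li and Pavičević [5]. Kanj and Lee [6] study local recovery when the target is itself a model.

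For convex targets in dimension $d$, the error order $N^{-2/d}$ is due to Dudley [7] and to Bronshtein and Ivanov [8]. Gruber [9] obtained its asymptotics for individual smooth convex bodies. Siahkamari et al. [10] applied the convex bound to both DC components, which gives $O(N^{-1})$ in the plane. The order $1$ below is thus essentially classical.

For triangulations, the order remains $N^{-1}$ even for quadratic saddles, and the research concerns its constant [11, 12]. Special structure is known to help. Bärmann et al. [13] show the gain from writing $xy$ through univariate functions, and Pirani [14] bounds the number of cuts when one DC component is curved only along a fixed subspace. These results do not give the order of a saddle without such structure.

Several of our tools have classical sources. Joining local DC representations by adding a common convex function goes back to Hartman [15]. Step 2 of the tangent-plane scheme is a max-affine analogue of Gordon's blending interpolation [16]. Translation surfaces were studied by Lie, and Reidemeister [17] studied the differential equations that characterize them. We claim no novelty for that geometry, or for its duality with nets of straight lines used in Theorem 4. What we add is that it controls the fitting error.

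### 3.1. Generic smooth functions

Let $\mathcal U_1,\mathcal U_2,\mathcal U_3$ be the sets of functions described in cases 1, 2 and 3 of the Introduction.

**Theorem 3.** *Orders of generic functions*

*i) The functions in $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$ have orders $1$, $4/3$ and $10/7$, respectively.*

*ii) Each of these sets is nonempty and open in the $C^5$ topology, and their union is dense in $C^\infty(\Omega)$.*

*Proof.* i) The conditions imposed at a single point persist at nearby points, so that point may be taken in the interior of $\Omega$. For $\mathcal U_1$, use Theorems 1 i) and 2 ii). For $\mathcal U_2$, use Theorems 1 ii) and 2 iii) with $k=4$, taking the eigenvectors of $H$ as $\xi,\eta$.

For $\mathcal U_3$, Theorem 2 iii) applies with $k=5$. It remains to check the hypothesis of Theorem 1 ii). Fix $z\in\Omega$. There are non-asymptotic directions on which $Q_4(z,\cdot)$ is positive and negative. Conjugation preserves these signs, so we may take both directions in the arc where $H(\xi,\xi)>0$.

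For $z'$ near $z$, the signs persist, and $H(\xi,\xi)$ stays bounded away from zero on the closed subarc between the two directions. That subarc contains a zero of $Q_4(z',\cdot)$, and its conjugate is a zero too. Compactness of $\Omega$ gives a uniform $c_0$.

ii) Openness follows from the compactness of $\Omega$ and of the circle of directions. Section 4 gives an element of each set.

For density, we use the following computation at a saddle point $z_0$. Add to $f$ a homogeneous polynomial $P(z-z_0)$ of degree $j\ge4$. By (4) and the first-order expansion of $H^{-1}$, the forms $Q_i(z_0,\cdot)$ with $i<j$ do not change, and $Q_j(z_0,\xi)$ changes by

$$
-D^jP[\xi,\dots,\xi,\eta,\eta],\qquad \eta=H(z_0)^{-1}\xi^\perp. \tag{13}
$$

If $\det H(z_0)\ge0$ for some $z_0\in\Omega$, then adding a small multiple of $|z-z_0|^2$ with the right sign puts $f$ in $\mathcal U_1$. So assume that $\det H<0$ on $\Omega$.

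Suppose that $Q_4(z_0,\cdot)$ does not take both signs for some $z_0$. For $P=|z|^4$ we have $D^4P[\xi,\xi,\eta,\eta]\ge8|\xi|^2|\eta|^2$. By (13), adding a small multiple of $P(z-z_0)$ with the right sign puts $f$ in $\mathcal U_2$.

In the remaining case, fix any $z_0$. The form $Q_4(z_0,\cdot)$ has finitely many zeros, and this set is closed under conjugation. Choose $v$ orthogonal to none of them. By (13), adding $t\,(v\cdot(z-z_0))^5$ makes $Q_5(z_0,\cdot)$ nonzero on all of them, for every small $t\ne0$. The new function lies in $\mathcal U_3$. □

### 3.2. Analytic functions

The next result shows that, under a nondegeneracy condition, orders above $10/7$ are isolated.

**Theorem 4.** *Let $f$ be analytic near $\Omega$, with $\det H<0$ on $\Omega$, and let $\nu\in\{1,2\}$. Suppose that, for every $z\in\Omega$, the form $Q_4(z,\cdot)$ has zeros, all of multiplicity $\nu$ and none asymptotic. Then the zeros form analytic direction fields, grouped in conjugate pairs, and the following holds.*

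*i) If both fields of some pair have straight integral curves, then $f$ has order $2$.*

*ii) Otherwise $f$ has order $10/7$ when $\nu=1$, and order $3/2$ when $\nu=2$.*

*Proof.* Write $q(z,\omega)=Q_4(z,(\cos\omega,\sin\omega))$. For $\nu=1$, the number of zeros is locally constant. For $\nu=2$, there are exactly two, because each zero has a distinct conjugate. In both cases the zeros vary continuously and are simple zeros of $\partial_\omega^{\nu-1}q$. The implicit function theorem and analytic continuation give analytic fields of zeros on a convex neighborhood of $\Omega$. Conjugation groups them in pairs.

Let $\omega(z)$ be the angle of one field, and $\xi$ its direction. Locally, $q(z,\omega)=(\omega-\omega(z))^\nu U(z,\omega)$ with $U\ne0$. Differentiating along a straight line with $\omega$ held fixed gives

$$
Q_j(z,\xi)=0\quad(4\le j<4+\nu),\qquad Q_{4+\nu}(z,\xi)=\nu!\,U\cdot(-\partial_\xi\omega)^\nu. \tag{14}
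$$

Here $\partial_\xi\omega$ is the curvature of the integral curve.

ii) By (14) and compactness, Theorem 1 ii) applies with $k=4+\nu$. For each pair, the sum of the two squared curvatures is analytic and not identically zero. At some interior point it is nonzero for all pairs. By (14), this point is $(4+\nu)$-obstructed, and Theorem 2 iii) applies.

i) Fix $z_0\in\Omega$ and normalize there. Choose local coordinates $z(s,t)$ whose coordinate curves are the integral curves of the two fields, with $z(s,0)=s\xi$ and $z(0,t)=t\eta$. Put $p=\nabla f(z(s,t))$.

Conjugacy gives $p_t\cdot z_s=p_s\cdot z_t=0$, and straightness gives $z_{ss}\parallel z_s$ and $z_{tt}\parallel z_t$. Differentiating the conjugacy identities yields $p_{st}\cdot z_s=p_{st}\cdot z_t=0$. Thus $p_{st}=0$, and $p=a(s)+b(t)$ for the curves of Lemma 1 ii). Moreover, $W_s=z\cdot p_s$ and $W_{st}=z_t\cdot p_s=0$. Hence $R\equiv0$ near the origin.

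Lemma 3 now gives error $O(\varepsilon)$ with $O(\varepsilon^{-1/2})$ pieces on a disc about $z_0$ whose radius does not depend on $\varepsilon$. Cover $\Omega$ by finitely many such open discs and apply Lemma 2 with a fixed, sufficiently fine grid. This proves (A) with $\gamma=2$, and Theorem 2 i) gives (B). □

### 3.3. The optimal value of problem (2)

**Corollary 1.** *Let $f$ have order $\gamma$, and let $z_1,\dots,z_m$ be independent and uniform on $\Omega$. There are $c,C>0$ such that, if $N\ge2$ and $m\ge CN\ln N$, the optimal value of (2) lies between $cN^{-2\gamma}$ and $CN^{-2\gamma}$ with probability at least $1-e^{-cm}$.*

*Proof.* The upper bound follows from (A). For the lower bound, let $\varepsilon=cN^{-\gamma}$ be as in (B), and consider the sets $\{|f-\phi|>\varepsilon\}$ with $\phi\in\mathcal D_N$.

By repeating pieces, we may write each model with $K=M=N$, using $6N$ parameters. For $n$ given points, membership in the set is decided by the signs of $O(nN^2)$ affine functions of these parameters. There are at most $(CnN)^{6N}$ such sign patterns. The family therefore has Vapnik–Chervonenkis dimension $O(N\ln N)$.

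By (B), all its members have area at least $c$. The Vapnik–Chervonenkis inequality [18] then shows that, with the stated probability, every member contains a fixed positive fraction of the data points. Each of those points contributes at least $\varepsilon^2$ to the sum in (2). □

## 4. Examples

Table 1 lists explicit targets. Its entries are exact consequences of the theorems above. In the rows containing $y^\beta$ we assume $\Omega\subset\{y>0\}$, and in the radial row $\Omega\subset\{|z|>1\}$. Translating these functions gives examples on any $\Omega$.

Table 1: Orders of some elementary functions. The last column refers to Corollary 1.

| Target $f$ | Order | Optimal mean-square error |
|---|---|---|
| $e^xy^\beta$, $\beta<0$ | $1$ | $N^{-2}$ |
| $e^xy^\beta$, $\beta>1$ | $4/3$ | $N^{-8/3}$ |
| $e^xy^\beta$, $0<\beta<1$, $\beta\ne1/9$ | $10/7$ | $N^{-20/7}$ |
| $\lvert z\rvert+\ln(\lvert z\rvert-1)$ | $3/2$ | $N^{-3}$ |
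| $\ln(e^x+2)-\ln(1+e^y)$ | $2$ | $N^{-4}$ |

*Comments on the examples:*

a) For $f=e^xy^\beta$ we have $\det H=-\beta f^2/y^2$, so $f\in\mathcal U_1$ when $\beta<0$. For $\beta>0$, write a direction at $(x,y)$ as $\xi=(s,yt)$ and put $v=s+\beta t$. Formula (3) gives

$$
Q_4=-\beta^{-1}e^{-x}y^{2-\beta}\Big[(v^2-2vt+\beta t^2)^2+2(\beta-1)v^2t^2\Big].
$$

If $\beta>1$, this form has no zero, so $f\in\mathcal U_2$.

If $0<\beta<1$, the bracket is the product of the two forms $v^2-(2\pm\sqrt{2-2\beta})\,vt+\beta t^2$. It takes both signs, and its zeros are simple unless $\beta=1/9$. No zero has $s=0$ or $t=0$. The integral curves of the zeros are thus the exponentials $y=Ce^{tx/s}$, whose curvature never vanishes. For $\beta\ne1/9$, (14) shows that $Q_5\ne0$ on every zero of $Q_4$, so $f\in\mathcal U_3$.

b) For $f=\varrho+\ln(\varrho-1)$ with $\varrho=|z|$, the matrix $H^{-1}$ has radial eigenvalue $-(\varrho-1)^2$ and tangential eigenvalue $\varrho-1$. Along a radial line, the quantity (4) equals $\varrho-1$, which is affine. Along a line tangent to the circle $\varrho=\varrho_0$, with arclength $\tau$, it equals

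$$
\varrho+\varrho_0^2/\varrho+\text{const}=\text{const}+\tau^4/(4\varrho_0^3)+O(\tau^6).
$$

So $Q_4$ and $Q_5$ vanish on this conjugate pair of directions, and Theorem 1 ii) applies with $k=6$.

By reflection symmetry, $Q_4$ is a multiple of $\xi_{\rm rad}^2\xi_{\rm tan}^2$. The multiple is not identically zero on $\Omega$, because $Q_6=\partial_\xi^2Q_4$ is nonzero in the tangential direction. Any point where the multiple is nonzero is $6$-obstructed, and Theorem 2 iii) gives the matching lower bound.

c) The last row is the synthetic target of [1], written in the variables $x=x_1-x_2$ and $y=x_3-x_2$. It is a difference of two univariate convex functions. Tangent lines give (A) with $\gamma=2$, and Theorem 2 i) gives (B). As a function of these two variables, this benchmark has the fastest order possible for a non-affine target. By Theorem 3, an arbitrarily small smooth perturbation can lower its order to at most $10/7$.

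## 5. Conclusions

For a generic smooth function of two variables, piecewise-linear DC fitting has exactly one of three error orders, and derivatives up to the fourth decide which. An explicit tangent-plane scheme attains the two saddle orders. The lower bounds hold on sets of positive area, so they apply to the least-squares criterion and to every fitting algorithm.

Three questions remain open. We have not classified all nongeneric targets, in particular those for which an asymptotic direction is a zero of $Q_4$. Our lower bound relies on the way segments cross in the plane, and so does not give the orders of individual functions of three or more variables. Finally, we do not know whether DCA, started from the data alone, reaches the optimal orders.
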